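# How Many Scores Must an AUTKC Surrogate Read? Barriers and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial area under the top-$k$ curve (AUTKC) averages the top-$k$ errors for $k\le K$. Its surrogate losses read only the score of the true label and the $K+1$ largest of the $C$ scores. We show that this is exactly one score too few. Every consistent surrogate of this form has basins that cannot be left without going uphill, and their excess AUTKC risk can approach $1-(K+1)/(C-1)$. With $K+2$ scores, an explicit piecewise-linear loss has connected sublevel sets, and has no spurious local minima when the label probabilities are distinct. It also satisfies a linear regret bound with constant $2$ for all $K$ and $C$. These facts belong to an exact hierarchy: a consistent surrogate with $(d-1)$-connected sublevel sets needs $\min\{K+d+1,C\}$ scores, and this many suffice. The same number governs whether continuous score functions on a $d$-dimensional input space can be uniformly near-optimal. The thresholds also hold for the top-$K$ error, including ordinary classification.

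## 1 Introduction

Top-ranked labels determine the quality of a classifier when classes are numerous and ambiguous. Wang et al. [1] proposed AUTKC to evaluate the first $K$ positions of a ranking, and they optimize it through the loss

$$\frac1K\sum_{k=1}^{K+1}\ell\big(s_y-s_{[k]}\big).\tag{1}$$

Here $s_y$ is the score of the true label and $s_{[k]}$ is the $k$-th largest score. Apart from $s_y$, this loss reads only the $K+1$ largest scores. We call that number its **depth**. A small depth keeps gradients sparse and allows the loss to be evaluated from a short list of retrieved labels.

Depth $K+1$ looks like the natural choice, since it is enough to express the metric itself [1, Thm. 2]. A surrogate, however, should meet two demands: **(a)** its minimizers should rank the labels correctly, and **(b)** they should be reachable by descent. We ask how much depth these demands require, over all losses of a given depth, convex or not. The answers are exact.

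| Requirement on a consistent surrogate | Least depth |
|---|---|
| None | $K+1$ |
| Connected sublevel sets | $K+2$ |
| $(d-1)$-connected sublevel sets | $\min\{K+d+1,C\}$ |
| Continuous near-optimal score functions on $[0,1]^d$ | $\min\{K+d+1,C\}$ |
| Convexity after some change of variables | $C$ |

The gap between the first two rows has a simple cause. To exchange a label in the top $K$ for a better one, a continuous path must tie their scores. At that moment the two labels occupy positions $K$ and $K+1$, so a loss of depth $K+1$ cannot tell whether other labels are tied with them as well. Consistency forces the loss to penalize this state, and the penalty becomes a barrier. One more score distinguishes a tie of two labels from a tie of many.

Our contributions fall into three groups:

- **Barriers.** Every consistent surrogate of depth $K+1$ has many separate basins, and for large $C$ some have nearly the largest possible excess risk (Sec. 5).
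- **New loss.** A loss of depth $K+2$ removes the barriers and has a regret bound with constant $2$ (Sec. 6).
- **Exact hierarchy.** Below depth $C$, each further score raises the best possible connectivity by exactly one (Sec. 4).

## 2 Related Work

### 2.1 Top-k and AUTKC Optimization

The top-$K$ hinge losses of Lapin et al. [2] have depth $K+1$. Yang and Koyejo [3] proved them inconsistent and gave a consistent nonconvex loss of the same depth. Reddi et al. [4] studied ordered weighted losses, with calibration under a tail condition on the label distribution. The known consistent convex losses, such as cross-entropy [3] and the polyhedral loss of Finocchiaro et al. [5], read all $C$ scores.

Shallow losses have also proved hard to train [6], [7]. Garcin et al. [7] report a top-5 accuracy of 19.38% on CIFAR-100 with the consistent loss of [3], against over 94% after smoothing. These works attribute the difficulty to nonsmoothness and sparse gradients.

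In contrast to these analyses of particular losses, our lower bounds cover every loss of a given depth. We know of no earlier loss that combines depth independent of $C$, consistency, and the absence of spurious local minima.

### 2.2 Topology of Surrogate Risks

Connected sublevel sets are a standard way to express that a landscape has no bad valleys [8]. The closest work is by Calauzènes and Usunier [9]. They show that if a ranking metric cannot be optimized by sorting expected utilities, then consistent surrogates have bad local minima and optimal score functions must be discontinuous.

AUTKC is optimized by sorting probabilities, so their obstruction does not apply. Ours comes from the depth of the surrogate, and we determine it in every dimension.

## 3 Preliminaries

### 3.1 The AUTKC Metric

Let $[C]=\{1,\dots,C\}$ be the label space, with $1\le K\le C-2$. A label distribution $\eta$ is **generic** if its entries are positive and distinct. If $\pi_s(y)$ is the rank of $y$ under $s\in\mathbb R^C$, the AUTKC error is

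$$\frac1K\sum_{k=1}^K\mathbf 1[\pi_s(y)>k]=1-w_{\pi_s(y)},\qquad w_i:=\Big[1-\frac{i-1}{K}\Big]_+ .$$

The best expected accuracy is $V(\eta):=\sum_i w_i\eta_{[i]}$. Following the population-level convention of [1], ties are broken in the worst way. The conditional regret is therefore

$$\operatorname{reg}(s,\eta):=V(\eta)-\min_\pi\sum_y\eta_yw_{\pi(y)},$$

where $\pi$ ranges over the rankings compatible with $s$.

### 3.2 Surrogates and Their Depth

A surrogate is a continuous function $L:\mathbb R^C\times[C]\to[0,\infty)$. Write

$$R(s,\eta):=\sum_y\eta_yL(s,y),\qquad R^*(\eta):=\inf_sR(s,\eta).$$

**Definition 1 (Consistency).** $L$ is consistent if, for every distribution $\eta$,
$$\inf\{R(s,\eta):\operatorname{reg}(s,\eta)>0\}>R^*(\eta).$$

This is the usual calibration condition, and it is necessary for convergence of surrogate risks to imply convergence of target risks. As in [3], and unlike [1], we include distributions with ties.

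**Definition 2 (Depth).** $L$ has depth $m$ if $L(s,y)=F(s_y;s_{[1]},\dots,s_{[m]})$ for some function $F$.

Such a loss treats all labels alike, and it also has every larger depth. Depth refers to the raw scores, so a full softmax normalizer counts as reading all $C$ of them.

### 3.3 Motivation

Consider the loss $[1+s_{[K+1]}-s_y]_+$, which is consistent for the top-$K$ error [3]. Let $A$ be any set of $K$ labels and $\mathbf 1_A$ its indicator vector. Near $\mathbf 1_A$, each label outside $A$ costs at least $1$. Hence
$$R(s,\eta)\ge\sum_{y\notin A}\eta_y=R(\mathbf 1_A,\eta).$$
**Every possible top-$K$ set thus gives a local minimum, whatever $\eta$ is.**

Convex instances of Eq. (1) avoid this defect but lose consistency. If $\ell$ is convex and nonincreasing and $\max_y\eta_y\le1/(K+1)$, Jensen's inequality gives

$$R(s,\eta)\ge\frac{K+1}{K}\,\ell\Big(\langle\eta,s\rangle-\frac1{K+1}\sum_{k\le K+1}s_{[k]}\Big)\ge\frac{K+1}K\,\ell(0).$$

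So constant scores are optimal, as was shown for hinge losses in [3]. This also applies to scores in $[0,1]$ and to generic $\eta$. Corollary 1 of [1] therefore does not hold as stated, and we use none of the consistency claims of [1].

These two failures lead to our question:

> **(Q)** *What is the least depth at which a surrogate can be consistent and free of bad basins?*

## 4 Roadmap and Main Result

A space is **$q$-connected** if it is nonempty and every continuous map into it from a sphere of dimension at most $q$ extends to the ball. Thus $(-1)$-connected means nonempty, and $0$-connected means path-connected. Nonempty convex sets are $q$-connected for every $q$.

**Definition 3 (Connectivity).** $L$ is $q$-connected at $\eta$ if $\{s:R(s,\eta)\le t\}$ is $q$-connected for every $t>R^*(\eta)$.

Higher connectivity matters because models such as neural networks depend continuously on their input.

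**Definition 4 (Continuous fits).** $L$ admits continuous fits in dimension $d$ if the following holds. For every continuous family of positive distributions $\eta(x)$, $x\in[0,1]^d$, and every $\epsilon>0$, some continuous $f:[0,1]^d\to\mathbb R^C$ satisfies
$$R(f(x),\eta(x))\le R^*(\eta(x))+\epsilon\quad\text{for all }x.$$

**Theorem 1 (Depth hierarchy).** *For $1\le m\le C$ and $d\ge0$, the following are equivalent.*

1. *$m\ge\min\{K+d+1,\,C\}$.*
2. *Some consistent surrogate of depth $m$ is $(d-1)$-connected at every $\eta$.*
3. *Some consistent surrogate of depth $m$ is $(d-1)$-connected at every generic $\eta$.*
4. *Some consistent surrogate of depth $m$ admits continuous fits in dimension $d$.*

The case $d=1$ answers **(Q)**. The proof faces two challenges:

- **(C1)** The lower bounds can use no convexity, monotonicity or smoothness of $F$.
- **(C2)** The matching losses are necessarily nonconvex, so their landscapes must be controlled by other means.

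Sec. 5 addresses **(C1)** and Sec. 6 addresses **(C2)**. Appendix C combines them.

**Remark 1.** Thm. 1 holds unchanged for any position weights $1\ge w'_1\ge\dots\ge w'_K>0$ that vanish beyond $K$ (Appendix C). This covers the top-$K$ error, truncated DCG and truncated reciprocal rank.

## 5 Barriers for Shallow Surrogates

For a set $A$ of $K$ labels, define

$$\Gamma_A:=\Big\{s:\min_{i\in A}s_i\ge\max_{j\notin A}s_j\Big\},\qquad\delta_A(\eta):=\inf_{s\in\Gamma_A}R(s,\eta)-R^*(\eta).$$

These closed cones cover $\mathbb R^C$. The lower bounds use consistency only through the following consequence:

$$\delta_A(\eta)>0\quad\text{whenever}\quad\min_{i\in A}\eta_i<\max_{j\notin A}\eta_j.\tag{2}$$

### 5.1 Wells at Depth K+1

Let $U_A$ and $E_A$ be the parts of $\Gamma_A$ where its defining inequality is strict and tight, respectively. We call $U_A$ a **well** at $\eta$ if

$$\inf_{U_A}R(\cdot,\eta)<\inf_{E_A}R(\cdot,\eta).$$

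Every path out of $U_A$ crosses $E_A$, so a path starting near the bottom of a well must go uphill to leave it. The next theorem is proved in Appendix A.1.

**Theorem 2.** *Let $L$ be consistent and of depth $K+1$. If every label in a $K$-set $A$ has probability greater than $1/(C-1)$, then $U_A$ is a well. In particular:*

1. *Some generic $\eta$ has at least $\binom{C-2}{K}$ wells.*
2. *For each $\epsilon>0$, some generic $\eta$ has a well throughout which*
$$\operatorname{reg}(s,\eta)\ge1-\frac{K+1}{C-1}-\epsilon.$$

*These distributions do not depend on $L$.*

**Remark 2.** For $C=1000$ and $K=5$, the regret in such a well can exceed $0.99$, on a scale whose maximum is $1$. The proof also applies to scores restricted to $[0,1]^C$, where every well contains a local minimizer by compactness.

### 5.2 Obstructions at Every Depth

A deeper loss can detect larger ties. On a higher-dimensional input space, however, continuity forces larger ties to occur. Appendix A.2 turns this into the following bound.

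**Theorem 3.** *No consistent surrogate has depth $K$. If $K<m<C$, no consistent surrogate of depth $m$ admits continuous fits in a dimension $d\ge m-K$.*

The next lemma, proved in Appendix A.3, transfers this obstruction to a single distribution.

**Lemma 1.** *If $L$ is $(d-1)$-connected at every generic $\eta$, then $L$ admits continuous fits in dimension $d$.*

Together they give the following corollary.

**Corollary 1.** *Every consistent surrogate of depth $m<C$ fails to be $(m-K-1)$-connected at some generic $\eta$. Its conditional risk there is not convex, quasi-convex or star-convex, even after a homeomorphic change of variables.*

## 6 Surrogates of Optimal Depth

### 6.1 Construction and Regret Bound

For $K<m\le C$, define

$$L_m(s,y):=1-s_y+\Omega_m(s),\qquad\Omega_m(s):=\max\Big\{s_{[m]},\ \max_{1\le k<m}\frac1k\sum_{i\le k}\big(s_{[i]}-w_i\big)\Big\}.$$

The term $k=1$ shows that $L_m\ge0$. The main case is

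$$\boxed{\,L_{K+2}(s,y)=\max\Big\{1+s_{[K+2]},\ \max_{1\le k\le K+1}\Big(\frac{k-1}{2K}+\frac1k\sum_{i\le k}s_{[i]}\Big)\Big\}-s_y\,}$$

For ordinary classification, where $K=1$, this is
$$\max\Big\{s_{[1]},\ \frac{1+s_{[1]}+s_{[2]}}2,\ 1+s_{[3]}\Big\}-s_y.$$

The averages come from the known construction of a convex surrogate by conjugating the Bayes risk [5], [10], [11]. That construction takes the maximum over all $k\le C$. Our step is to replace all the averages with $k\ge m$ by the single nonconvex term $s_{[m]}$. Appendix B.2 shows that the result is consistent.

**Theorem 4.** *For $L_m$ and all $s,\eta$,*
$$\operatorname{reg}(s,\eta)\le c_m\big(R(s,\eta)-R^*(\eta)\big),$$
*where $c_m=2$ if $m\le K+2$, and $c_m=m-1$ otherwise. Hence, for every data distribution and every measurable score function, the excess AUTKC risk is at most twice the excess $L_{K+2}$-risk.*

### 6.2 Landscape Analysis

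The connectivity of $L_m$ matches the limit in Corollary 1. The proof is in Appendix B.3.

**Theorem 5.** *$L_m$ is $(m-K-2)$-connected at every $\eta$. If $m\ge K+2$ and $\eta$ has no ties, every local minimizer of its conditional risk is a global minimizer and has zero AUTKC regret.*

**Remark 3.** The convex hull of the permutations of $w$ explains the threshold. Its vertices have $K$ nonzero entries, and points on its edges have at most $K+1$. Reading $s_{[K+2]}$ lets the loss permit movement along edges while penalizing larger supports. As in the simplex method, edges suffice to optimize a linear function.

The two depths also differ for an actual descent method. Consider the proximal iteration

$$s^{(t+1)}\in\arg\min_s\Big\{R(s,\eta)+\frac1{2\lambda}\|s-s^{(t)}\|_2^2\Big\}.$$

**Corollary 2.** *For $L_{K+2}$ and $\eta$ without ties, the iteration reaches a global minimizer in finitely many steps, from every start and for every $\lambda>0$. For a Lipschitz consistent surrogate of depth $K+1$, each well in Thm. 2 contains a nonempty open set of starts from which the iteration never leaves the well, for all sufficiently small $\lambda$.*

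See Appendix B.4 for the proof.

**Computational complexity.** Given the scores, $L_{K+2}$ can be evaluated in $O(C\log(K+2))$ time, the same order as Eq. (1). Its gradient, where defined, has at most $K+2$ nonzero entries.

## 7 Conclusion

Consistency with AUTKC requires $K+1$ scores, and consistency without barriers requires $K+2$. Each further score removes one more dimension of obstruction, and convexity requires all $C$. The losses $L_m$ attain the optimal connectivity at every depth from $K+1$ to $C-1$.

Our landscape results concern the conditional risk as a function of the scores. They do not establish convergence of SGD in the parameters of a network, and we have not evaluated $L_{K+2}$ experimentally.

## Appendix A: Lower Bounds

### A.1 Wells at Depth K+1 (Proof of Thm. 2)

Put $T=\sum_{j\notin A}\eta_j$ and $b=\min_{j\notin A}\eta_j$.

**Claim.** *The infima of $R(\cdot,\eta)$ over $U_A$ and over $E_A$ depend only on $(\eta_i)_{i\in A}$ and $b$.*

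Fix the scores on $A$ and the value $\theta=\max_{j\notin A}s_j\le\min_{i\in A}s_i$. These data determine the list $z$ of the $K+1$ largest scores. They also determine whether $s$ lies in $U_A$ or in $E_A$.

Let $g=\inf_{t\le\theta}F(t;z)$, so that $g\le F(\theta;z)$. Some label outside $A$ has score $\theta$, and its probability is at least $b$. Therefore

$$R(s,\eta)\ge\sum_{i\in A}\eta_iF(s_i;z)+bF(\theta;z)+(T-b)g.$$

This bound is approached by giving score $\theta$ to an outside label of probability $b$, and giving the other outside labels a score $t\le\theta$ with $F(t;z)$ close to $g$. Since $T=1-\sum_{i\in A}\eta_i$, the claim follows.

Now let $\eta'$ agree with $\eta$ on $A$, give mass $b$ to one outside label, and give mass $(T-b)/(C-K-1)$ to each of the others. The last value is at least $b$, because $b\le T/(C-K)$. It is less than $1/(C-1)$, because $T<1-K/(C-1)$.

Thus $A$ is the unique most probable $K$-set under $\eta'$. Every point outside $U_A$ belongs to some $\Gamma_{A'}$ with $A'\ne A$, so Eq. (2) gives

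$$\inf_{U_A}R(\cdot,\eta')=R^*(\eta')<\inf_{E_A}R(\cdot,\eta').$$

By the claim, $U_A$ is also a well at $\eta$.

For part 1, take a generic $\eta$ with $C-2$ entries slightly above $1/(C-1)$.

For part 2, let $a=1/(C-1)$. Give mass $a$ to each label of $A$ and mass $1-Ka\ge a$ to one other label. Every ranking with top-$K$ set $A$ then has regret

$$(1-Ka)+a\sum_{i=2}^{K+1}w_i-a\sum_{i=1}^Kw_i=1-(K+1)a.$$

Perturb this distribution slightly to a generic one whose entries on $A$ exceed $a$. There are finitely many rankings, and the regret of each is continuous in $\eta$. ∎

### A.2 Forced Ties (Proof of Thm. 3)

Raising low scores to the last visible score is used for particular hinge losses in [5]. Combined with an exchange, it applies to every loss.

**Lemma 2.** *Let $L$ have depth $m$ with $K\le m<C$, and suppose $\min_{i\le m}\eta_i>\max_{j>m}\eta_j$. If at most $K-1$ of $s_1,\dots,s_m$ exceed $t:=\min_{i\le m}s_i$, then*
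$$R(s,\eta)-R^*(\eta)\ge\min_{A\not\subseteq[m]}\delta_A(\eta).$$

*Proof.* Let $j>m$ have the largest score outside $[m]$. If $s_j\ge t$, at most $K-1$ scores exceed $s_j$. Then $s\in\Gamma_A$ for some $A\ni j$, and we are done.

Otherwise the labels in $[m]$ hold the list $z$ of the $m$ largest scores. There are two cases.

- If $F(t;z)\le F(s_j;z)$, raise $s_j$ to $t$.
- If $F(t;z)>F(s_j;z)$, exchange $s_j$ with a score $s_i=t$, where $i\le m$.

Neither operation changes $z$. The first does not increase the risk. The second changes it by $(\eta_i-\eta_j)(F(s_j;z)-F(t;z))<0$. Afterwards label $j$ has score $t$, and at most $K-1$ scores exceed it. The new vector therefore lies in some $\Gamma_A$ with $j\in A$. ∎

*Proof of Thm. 3.* If $m=K$, every $s$ satisfies the hypothesis of Lemma 2. By Eq. (2), all scores then have excess risk bounded below by a positive constant. This contradicts the definition of $R^*$.

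Let $K<m<C$, put $I=\{K,\dots,m\}$, and let $\Sigma$ be the probability simplex on $I$. It has dimension $m-K$. For $x\in\Sigma$, define

$$\eta(x)_j\ \propto\ \begin{cases}4,&j<K,\\2+x_j,&j\in I,\\1,&j>m.\end{cases}$$

For $j\in I$, put $A_j=[K-1]\cup\{j\}$. By Eq. (2), $\delta_A(\eta(x))>0$ in each of these situations:

- $A$ is none of the sets $A_j$, and $x\in\Sigma$ is arbitrary;
- $A=A_j$ and $x_j=0$.

Each $\delta_A$ is a difference of finite concave functions, so it is continuous on the positive distributions. By compactness, all the values just listed are at least some $\epsilon>0$.

Suppose a continuous $f:\Sigma\to\mathbb R^C$ has excess conditional risk below $\epsilon$ everywhere. Then each $x$ lies in the closed set $f^{-1}(\Gamma_{A_j})$ for some $j$ with $x_j>0$.

The KKM lemma [12] states that closed sets $M_j\subseteq\Sigma$, $j\in I$, have a common point if every $x$ belongs to some $M_j$ with $x_j>0$. Hence there is an $x$ for which $s=f(x)$ lies in every $\Gamma_{A_j}$. Since $|I|\ge2$, this forces

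$$s_K=\dots=s_m,\qquad s_i\ge s_m\quad(i<K).$$

By Lemma 2, the excess risk at this $x$ is at least $\epsilon$, a contradiction.

Finally, for $d\ge m-K$ there are continuous maps $\iota:\Sigma\to[0,1]^d$ and $r:[0,1]^d\to\Sigma$ with $r\circ\iota$ the identity. A continuous fit of $\eta\circ r$ with error $\epsilon/2$, composed with $\iota$, would give the function just excluded. ∎

### A.3 From Connectivity to Continuous Fits (Proof of Lemma 1)

We extend over the skeleta of a triangulation, as in finite-dimensional selection theory [13]. Adding a constant to $L$ changes neither property, so assume $L\ge1$. Then $1\le R^*\le M:=\max_yL(0,y)$.

Fix $\rho>1$. Triangulate $[0,1]^d$ so finely that each simplex $\tau$ has a generic distribution $\eta_\tau$ with

$$\rho^{-1}\eta_\tau\le\eta(x)\le\rho\,\eta_\tau\qquad(x\in\tau),$$

coordinatewise. This is possible because $\log\eta(x)$ is uniformly continuous and generic distributions are dense.

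If two distributions are within a factor $\alpha$ in every coordinate, their ratios $R(s,\cdot)/R^*(\cdot)$ are within a factor $\alpha^2$. In particular, passing from a face of $\tau$ to $\tau$ costs a factor of at most $\rho^4$.

We build $f$ so that, on each $q$-simplex $\tau$,

$$R(f(x),\eta_\tau)\le\rho^{4q+1}R^*(\eta_\tau).$$

At a vertex, choose any such score. For $1\le q\le d$, the previously defined map sends $\partial\tau$ into the required sublevel set. That set is $(d-1)$-connected, so the map extends over $\tau$.

The resulting $f$ is continuous and satisfies $R(f(x),\eta(x))\le\rho^{4d+3}R^*(\eta(x))$. Its excess risk is at most $(\rho^{4d+3}-1)M$, which tends to zero as $\rho\to1$. ∎

## Appendix B: Analysis of the Proposed Losses

### B.1 Polyhedral Description

Fix $\eta$, write $R(s)=R(s,\eta)$, and put $W_k=\sum_{i\le k}w_i$. For $S\subseteq[C]$, define the convex polyhedron

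$$Z_S:=\Big\{u:\ u_j\le0\ \text{ for }j\notin S,\quad\sum_{j\in B}u_j\le W_{|B|}\ \text{ for all }B\subseteq[C]\Big\}.$$

The definitions give

$$Z_S\cap Z_{S'}=Z_{S\cap S'},\qquad Z:=\{u:\Omega_m(u)\le0\}=\bigcup_{|S|\le m-1}Z_S.$$

Since $\Omega_m(s+a\mathbf 1)=\Omega_m(s)+a$, the risk is invariant under constant shifts. Every score has a shift $u$ with $\Omega_m(u)=0$. Moreover,

$$R(u)\le1-\langle\eta,u\rangle\quad\text{on }Z,\qquad\text{with equality if }\Omega_m(u)=0.\tag{3}$$

**Lemma 3.** *List $S$ as $j_1,\dots,j_p$ in nonincreasing order of probability. Then*
$$\max_{u\in Z_S}\langle\eta,u\rangle=V_S:=\sum_{k\le p}w_k\eta_{j_k}.$$
*If $\eta$ has no ties and $p>K$, every maximizer lies in $Z_{\{j_1,\dots,j_K\}}$.*

*Proof.* With $\eta_{j_{p+1}}:=0$, summation by parts gives

$$\langle\eta,u\rangle=\sum_{k\le p}(\eta_{j_k}-\eta_{j_{k+1}})\sum_{i\le k}u_{j_i}+\sum_{j\notin S}\eta_ju_j\le V_S.$$

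Equality holds when $u_{j_k}=w_k$ and the other entries vanish. Under the extra assumptions, equality forces $\sum_{i\le K}u_{j_i}=W_K$. As $W_{K+1}=W_K$, every other entry is then nonpositive. ∎

Because $m-1\ge K$, Lemma 3 and Eq. (3) give $R^*(\eta)=1-V(\eta)$.

### B.2 Regret Bound (Proof of Thm. 4)

Relabel so that a worst ranking compatible with $s$ is $1,\dots,C$. Shift $s$ to $u$ with $\Omega_m(u)=0$, and put $n=m-1$. Then $u_j\le0$ for $j>n$, and $(u_1,\dots,u_n)$ lies in

$$D:=\Big\{v\in\mathbb R^n:\ v_1\ge\dots\ge v_n,\quad\sum_{i\le k}v_i\le W_k\ \text{ for }k\le n\Big\}.$$

This polyhedron contains no line, and $\sum_{i\le n}\eta_iv_i\le1$ on it. So this linear function attains its maximum at a vertex $v$.

**Claim.** *On each maximal block of equal entries, $v$ equals the average of $w$ over that block.*

Let $h(k)=W_k-\sum_{i\le k}v_i\ge0$, with $h(0)=0$. For a block $\{a+1,\dots,b\}$, the sequence $h$ is concave on $\{a,\dots,b\}$.

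Suppose $h(b)>0$. By concavity, $h$ is also positive strictly between $b$ and each neighboring block endpoint. Spread a total of $\epsilon$ evenly over this block, and a total of $-\epsilon$ evenly over the next block if there is one. This changes $h$ only where it is positive. For small $\epsilon$ of either sign the result stays in $D$, which is impossible at a vertex. Thus $h$ vanishes at all block endpoints, proving the claim.

Next we write

$$v=\frac1{c_m}(w_1,\dots,w_n)+\Big(1-\frac1{c_m}\Big)v',$$

where $v'$ is a convex combination of permutations of $(w_1,\dots,w_n)$.

- If $n\le K+1$, then $w_1,\dots,w_n$ is an arithmetic progression. Take $c_m=2$, and obtain $v'$ by reversing $w$ within each block.
- Otherwise, on a block of length $p\le n$, the vector $v$ is the average of the $p$ cyclic shifts of $w$ on that block. The identity has weight $1/p\ge1/n$. So $c_m=n$ works on each block, and hence on their product.

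The rearrangement inequality gives $\sum_{i\le n}\eta_iv'_i\le V(\eta)$. Also $\sum_{i\le n}\eta_iw_i=V(\eta)-\operatorname{reg}(s,\eta)$, since $n\ge K$. Therefore

$$R(s)-R^*(\eta)=V(\eta)-\langle\eta,u\rangle\ge V(\eta)-\sum_{i\le n}\eta_iv_i\ge\frac{\operatorname{reg}(s,\eta)}{c_m}.$$

Both conditional risks are minimized by the measurable rule that gives score $w_k$ to the $k$-th most probable label. Taking expectations over the input proves the population bound. ∎

### B.3 Landscape (Proof of Thm. 5)

**Local minimizers.** Let $m\ge K+2$ and let $\eta$ have no ties. Shift a local minimizer to $u$ with $\Omega_m(u)=0$. By Eq. (3), $u$ locally maximizes $\langle\eta,\cdot\rangle$ on $Z$. It therefore maximizes this function on every convex set $Z_S$ with $|S|\le m-1$ that contains it.

Choose such an $S$ with $|S|=m-1>K$. Lemma 3 gives $u\in Z_A$ for a $K$-set $A$. For every $j\notin A$, we then have $u\in Z_{A\cup\{j\}}$ and $|A\cup\{j\}|\le m-1$. Hence

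$$V_{A\cup\{j\}}=\langle\eta,u\rangle=V_A.$$

Since $w_K>0$, no label outside $A$ is more probable than a label in $A$. Thus $R(u)=1-V(\eta)=R^*(\eta)$, and Thm. 4 gives zero regret.

**Connectivity.** For $m=K+1$ the assertion is only nonemptiness, so assume $m\ge K+2$. We use two standard facts.

- **Nerve theorem [14].** A finite union of closed convex polyhedra is homotopy equivalent to its nerve. The faces of the nerve are the subfamilies with nonempty intersection.
- **CW approximation [15, Sec. 4.1].** Let $(P,B)$ be a CW pair with $P$ contractible and $B$ $q$-connected, where $q\ge0$. Up to homotopy equivalence relative to $B$, the space $P$ is obtained by attaching cells of dimension at least $q+2$. Attaching such cells does not change $\pi_i$ for $i\le q$.

Fix $t>R^*(\eta)$ and let $H=\{u:\langle\eta,u\rangle=1-t\}$. On $H$ we have $R(u)=t+\Omega_m(u)$. By shift invariance, the sublevel set $\{R\le t\}$ is homeomorphic to $(Z\cap H)\times\mathbb R$. Put

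$$P_S=Z_S\cap H,\qquad Y_n=\bigcup_{|S|\le n}P_S.$$

These sets are subcomplexes of a common triangulation. Since $Z_S$ is closed under decreasing coordinates, $P_S$ is nonempty exactly when $V_S\ge1-t$. We have $Y_{m-1}=Z\cap H$, while $Y_C=P_{[C]}$ is nonempty and convex.

For $m\le n\le C$, the space $Y_n$ arises from $Y_{n-1}$ by attaching the nonempty sets $P_S$ with $|S|=n$. Distinct such sets meet only inside $Y_{n-1}$, and each is attached along

$$B_S:=P_S\cap Y_{n-1}=\bigcup_{j\in S}P_{S\setminus\{j\}}.$$

**Claim.** *$B_S$ is $(n-K-2)$-connected.*

The faces of its nerve are the nonempty $J\subseteq S$ with $V_{S\setminus J}\ge1-t$. Let $c$ be a least probable label in $S$. If $c\notin J$ and $|J|\le n-K-1$, then $S\setminus J$ has more than $K$ elements. Deleting $c$ from it therefore leaves $V_{S\setminus J}$ unchanged.

Taking $J=\varnothing$ shows that $c$ is a vertex of the nerve. The other choices of $J$ show that every face of dimension at most $n-K-2$ lies in the closed star of $c$, which is contractible. By cellular approximation, every map from a sphere of dimension at most $n-K-2$ into the nerve is null-homotopic. This proves the claim.

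Consequently, up to homotopy, each step from $Y_{m-1}$ to $Y_C$ attaches only cells of dimension at least $m-K$. Hence $\pi_i(Y_{m-1})\cong\pi_i(Y_C)$ is trivial for all $i\le m-K-2$. ∎

### B.4 Proximal Descent (Proof of Corollary 2)

Each step exists because $R$ is continuous and nonnegative. A step from $s$ to $s^+$ satisfies

$$R(s)-R(s^+)\ge\frac{\|s^+-s\|_2^2}{2\lambda}.\tag{4}$$

For $L_{K+2}$, the risk is affine on the cells of a finite hyperplane arrangement. Its steepest descent rate
$$\sigma(s):=\max_{\|e\|_2\le1}\big(-R'(s;e)\big)$$
therefore takes finitely many values and vanishes exactly at local minimizers. These are global by Thm. 5. Let $\sigma_0$ be its least positive value.

Optimality of $s^+$ gives $\sigma(s^+)\le\|s^+-s\|_2/\lambda$. By Eq. (4), every step that does not end at a global minimizer lowers $R$ by at least $\lambda\sigma_0^2/2$. Since $R\ge0$, there are only finitely many such steps.

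For the second statement, let $R$ be $G$-Lipschitz and let $h=\inf_{E_A}R$ for a well $U_A$. Choose $\kappa>0$ such that
$$O=\{s\in U_A:R(s)<h-\kappa\}$$
is nonempty. This set is open. Eq. (4) bounds the length of each step by $2\lambda G$. If $s\in O$ and $2\lambda G^2<\kappa$, the risk stays below $h$ on the segment from $s$ to $s^+$. That segment cannot meet $E_A$. As $R(s^+)\le R(s)$, it follows that $s^+\in O$. ∎

## Appendix C: The Depth Hierarchy (Proof of Thm. 1 and Remark 1)

**(1) ⇒ (2).** If $m=C$, use cross-entropy. It is convex and is top-$k$ calibrated for every $k$ [3], so it is consistent for AUTKC. Otherwise $m\ge K+d+1$. Then $L_m$ is consistent by Thm. 4 and $(d-1)$-connected by Thm. 5.

**(2) ⇒ (3)** is immediate, and **(3) ⇒ (4)** is Lemma 1.

**(4) ⇒ (1).** If (1) fails, then $m<C$ and $m\le K+d$. Thm. 3 excludes both $m\le K$ and $K<m\le K+d$.

For Remark 1, fix a ranking and let $r_k\ge0$ be its top-$k$ regret. Its AUTKC regret is $\frac1K\sum_{k\le K}r_k$, and its regret for the weights $w'$ is $\sum_{k\le K}(w'_k-w'_{k+1})r_k$. The latter is at least $w'_Kr_K$, so consistency for $w'$ implies Eq. (2), and the lower bounds apply. It is also at most $K$ times the AUTKC regret, so the same surrogates give the upper bounds. ∎
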